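# Shuffling without Clones: Random Allocation among Empty Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training pipelines for differentially private stochastic gradient descent (DP-SGD) usually shuffle the data and cut it into $n$ batches of equal size. Feldman and Shenfeld recently reduced the privacy analysis of such a pass to that of $1$-out-of-$m$ random allocation with $m\approx pn$. They assume that each response is, with probability $p$, a clone of the response to a null element. For the Gaussian mechanism, a constant $p$ requires noise scale $\sigma=\Omega(\sqrt{\ln(n/\delta)})$.

We show that the clone assumption is needed only because the batches are full, and we find the exact condition that replaces it. For every batch sampler we compute the smallest additive error with which the reduction holds for all algorithms. We then show that leaving a random number of slots empty, $c$ per batch on average, gives the reduction with $p\ge c/(c+1)$ for every algorithm and at every noise level. Each element can still be used exactly once. The best $p$ over all such samplers is given by Erlang's loss formula, and it tends to $c/(c+1)$ for large batches.

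For the Gaussian mechanism we determine the optimal trade-off in two regimes. With $n^\gamma$ empty slots in total and $\gamma\in[1/3,1]$, amplification begins exactly at $\sigma=1/\sqrt{2\gamma\ln n}$. At fixed noise and for large batches, the best sampler exceeds the $\varepsilon$ of random allocation by a factor $1+(3.787\ldots+o(1))/c^2$.

## 1 Introduction

The privacy guarantees of DP-SGD [ACG+16] rely on hiding the steps in which an element is used. Two ways of doing so have accurate accountants: Poisson subsampling, and random allocation, which sends every element to an independent uniformly random step [CGH+25, FS25, FS26b]. Both produce batches of fluctuating size, whereas training systems are built for batches of one fixed shape.

Most implementations therefore shuffle the data and cut it into equal batches, which can be much less private [CGK+24a]. Feldman and Shenfeld [FS26a] bound the loss as follows. Suppose that a pair $(P,Q)$ dominates each step. Suppose also that the response of every element contains a $p$-fraction of the response to the null element, up to missing mass $p\delta_0$. We call this the *clone assumption*. Then a shuffled pass over $n$ batches satisfies the *count-mixture bound*

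$$\delta(\varepsilon)\le \mathbb E_K\big[\delta_{\mathcal A_K(P,Q)}(\varepsilon)\big]+(1+e^\varepsilon)\,np\,\delta_0,\qquad K\sim 1+\mathrm{Bin}(n-1,p),\tag{1}$$

where $\mathcal A_k$ denotes $1$-out-of-$k$ random allocation.

The clone assumption ties $p$ to the noise. It is the source of the noise floor $\sigma=\Omega(\sqrt{\ln(n/\delta)})$ in [FS26a, Theorem 4.1], and at practical noise levels it leaves few clones. Some loss is unavoidable there: in 18 of the 20 published settings examined in [FS26a], shuffling provably needs about 1.5 to 2 times the noise of Poisson subsampling. This raises two questions. Which samplers reduce to random allocation without the clone assumption? How much must shuffling change to become one of them?

### 1.1 Our contributions

We answer both questions exactly. Throughout, batches have *capacity* $B$, and the *slack* $c$ is the average number of empty slots per batch.

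**An exact condition for the reduction.** Fix a sampler and an element $j$. Let $w^j_i$ be the probability that $j$ is in batch $i$, given the batches of all other elements. We show (Theorem 3.1) that the worst additive error in the reduction to $1$-out-of-$m$ allocation, over all algorithms and all $\varepsilon$, equals

$$\beta_m=\max_j\ \mathbb E\sum_{i=1}^n\big[w^j_i-1/m\big]_+ .$$

With full batches the other elements determine the batch of $j$, so $\beta_m=1-1/m$. The clone assumption therefore cannot simply be deleted from [FS26a].

**A few empty slots replace the clones.** Shuffle as usual, and then mask a random number of elements in each batch, $c$ on average. For a suitable, nearly geometric distribution of this number, we prove (Theorem 4.2) that (1) holds with

$$p\ge \frac{c}{c+1},$$

with no clone assumption and no additive term. For example, masking 19 elements of a batch of 2048 on average gives $p\ge0.95$ for every $\sigma$, $n$ and $\delta$. For comparison, [FS26a] report clone probabilities above $0.95$ at $\sigma=128$, while the published runs they study use $\sigma\le3.32$.

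Discarding data is not necessary. Cutting the shuffled list into pieces of random lengths at most $B$ gives the same $p$ and uses every element exactly once. No sampler that uses every element once, with the same capacity and slack, achieves a larger $p$ (Theorem 4.3).

**Tight bounds for the Gaussian mechanism.** A specific algorithm could need less slack than the worst one, so we also optimize over all samplers for Gaussian noise. With $n^\gamma$ empty slots in the whole pass and $\gamma\in[1/3,1]$, the noise threshold for amplification is $1/\sqrt{2\gamma\ln n}$ (Theorem 5.1). Thus $n^{1-o(1)}$ empty slots are necessary and sufficient to reach the threshold of random allocation. Full batches need at least twice that noise.

At fixed $\sigma$ and for $1+\sigma\ll c\ll\sqrt B$, the best achievable ratio to the $\varepsilon$ of random allocation is

$$1+\Big(\frac{8a^3}{27}+o(1)\Big)\frac1{c^2},$$

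where $-a=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$ (Theorem 5.2). A small overhead $\alpha$ in $\varepsilon$ therefore costs about $1.95/\sqrt\alpha$ empty slots per batch.

**Scope.** Our upper bounds require the number of occupied slots to stay secret, as do the standard bounds for Poisson subsampling. They do not improve the guarantee of a run that used full batches.

### 1.2 Related work

**Shuffling and random allocation.** Analyses of shuffling [EFM+19, BBGN19, FMT21, TL26, FS26a] hide an element using the noise in the responses of other elements. The lower bounds in [CGK+24a, FS26a] use an instance in which the total contribution of a batch of other elements is known exactly. This is the feature that random batch sizes remove. Conditioning on the other elements and simulating each step from a dominating pair is the method used for random allocation in [CGH+25, FS25]. Lemma 3.2 is its direct extension to nonuniform weights.

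**Batches of bounded size.** Truncating independently sampled batches and charging overflow to $\delta$ [CGK+24b] takes slack of order $\sqrt{B\ln(n/\delta)}$. Ganesh [Gan25] improves this analysis by charging a doubled sensitivity on overflow.

The closest work is by Feldman, McMillan and Talwar [FMT26], who showed that randomly many dummies can protect a truncated batch. They add a $C$-distributed number of dummies before truncating, and replace $(P,Q)$ by $(C_{+1}\times P,\,C\times Q)$, where $C_{+1}$ is $C$ shifted by one. In a central limit regime, $O\big(\frac{\sigma}{\sqrt\alpha}\log\frac{\sigma}{\sqrt\alpha}\big)$ dummies per batch give overhead $\alpha$. Their method also permits releasing the masked counts, which we do not address. For the problem of bounded batches, our reduction keeps the original pair and need not discard elements. It also removes the factor $\sigma$ and the logarithm, and it attains the optimal constant. We know of no earlier lower bound on the slack that covers all samplers.

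**Techniques.** The converse in Theorem 4.3 uses Stein's method for the Poisson distribution [Che75]. It is known that a squared Airy function minimizes Fisher information on the half-line under a mean constraint [KLP13], and Airy functions appear in the design of additive privacy noise [AAC+23]. Our lower bound certifies this minimum with a score function, in the manner of Huber [Hub64]. The certificate is pointwise, so it applies to arbitrarily dependent batch sizes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$, and we identify distributions with their densities. All spaces are standard Borel.

### 2.1 Algorithms, adjacency and samplers

An *algorithm* $M$ maps a finite multiset $S$ of elements of a domain $\mathcal X$, and a view $v$ of earlier outputs, to a distribution $M(S,v)$. A dataset has $N$ entries in $\mathcal X\cup\{\bot\}$. We use zero-out adjacency: one entry, the *distinguished* one, changes from $x\in\mathcal X$ to $\bot$.

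A *sampler* $\mathcal S$ is a data-independent random vector $A\in\{0,1,\dots,n\}^N$. Entry $j$ is put in batch $A_j$, and it is unused if $A_j=0$. The sampler is *complete* if all entries are always used. Let $b_i=|\{j:A_j=i\}|$. The sampler has capacity $B$ if always $b_i\le B$ for all $i\in[n]$. Its slack is then $c=B-\frac1n\sum_{i=1}^n\mathbb E b_i$.

The algorithm $\mathcal S(M)$ runs $M$ on batches $1,\dots,n$ in order and releases the $n$ outputs. Null entries are dropped from a batch before $M$ sees it, so a null entry acts as an empty slot. This is the case in DP-SGD when the noisy sum is normalized by a constant.

The *conditional weights* of entry $j$ are $w^j_i=\mathbb P(A_j=i\mid A_{-j})$ for $0\le i\le n$, where $A_{-j}$ omits coordinate $j$. We write $k^j_i=b_i-\mathbf 1\{A_j=i\}$, which is a function of $A_{-j}$.

### 2.2 Privacy notions and dominating pairs

For $\kappa\ge0$, the hockey-stick divergence is

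$$H_\kappa(P\|Q)=\int[P-\kappa Q]_+=1-\int\min\{P,\kappa Q\}.$$

It is jointly convex and does not increase under post-processing. If $U_x$ and $U_\bot$ are the output distributions on adjacent datasets, the *remove* and *add* profiles are the suprema of $H_{e^\varepsilon}(U_x\|U_\bot)$ and of $H_{e^\varepsilon}(U_\bot\|U_x)$. The privacy profile $\delta(\varepsilon)$ is the larger of the two.

A pair $(P,Q)$ *dominates* $(P',Q')$ if $H_\kappa(P'\|Q')\le H_\kappa(P\|Q)$ for all $\kappa\ge0$ [ZDW22]. By Blackwell's theorem (see [KOV15]), this holds if and only if one randomized map takes $P$ to $P'$ and $Q$ to $Q'$. In that case $(Q,P)$ also dominates $(Q',P')$. A pair dominates $M$ if it dominates $(M(S+x,v),M(S,v))$ for all $S,x,v$. It dominates $\mathcal S(M)$ if it dominates every $(U_x,U_\bot)$.

For a probability vector $w=(w_0,\dots,w_n)$, define

$$P_w=w_0Q^n+\sum_{i=1}^n w_i\;Q^{i-1}\times P\times Q^{n-i}.$$

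Random allocation $\mathcal A_m(P,Q)$ is the pair $(\bar P_m,Q^m)$, where $\bar P_m$ is this mixture with $m$ steps and uniform weights on $[m]$.

### 2.3 The Gaussian mechanism

The Gaussian mechanism outputs $\mathcal N\big(\sum_{x\in S}f_v(x),\sigma^2I\big)$, where $\|f_v(x)\|_2\le1$. It is dominated by the Gaussian pair $P=\mathcal N(1,\sigma^2)$, $Q=\mathcal N(0,\sigma^2)$. For $z\sim Q$, the ratio $L=P(z)/Q(z)$ has moments $\mathbb E L^q=e^{q(q-1)/(2\sigma^2)}$ and variance $\chi^2:=e^{1/\sigma^2}-1$. We write $\delta_{\mathcal S,\sigma}(\varepsilon)$ for the worst privacy profile under $\mathcal S$ over all dimensions and all adaptive queries $f_v$.

## 3 From samplers to random allocation

The following theorem identifies the property of a sampler that takes the place of the clone assumption.

**Theorem 3.1 (Exact condition).** *Given a sampler $\mathcal S$ and an integer $m\ge1$, let*

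$$\beta_m=\max_{j\in[N]}\ \mathbb E\sum_{i=1}^n\big[w^j_i-1/m\big]_+ .$$

1. *If $(P,Q)$ dominates $M$, then $\mathcal S(M)$ is dominated by*
$$\big((1-\beta_m)\bar P_m+\beta_m\mathrm{Dirac}_+,\ \ (1-\beta_m)Q^m+\beta_m\mathrm{Dirac}_-\big),$$
*where $+$ and $-$ are new outcomes. In particular, $\delta_{\mathcal S(M)}(\varepsilon)\le\delta_{\mathcal A_m(P,Q)}(\varepsilon)+\beta_m$ for all $\varepsilon\ge0$, and the same holds in each direction separately.*

2. *For every $\beta<\beta_m$ there are a nonadaptive pure DP algorithm $M$, a pair $(P,Q)$ dominating it, and $\varepsilon\ge0$ such that $\delta_{\mathcal S(M)}(\varepsilon)>\delta_{\mathcal A_m(P,Q)}(\varepsilon)+\beta$.*

The upper bound takes two steps. Revealing the batches of the other entries first leaves a weighted allocation.

**Lemma 3.2 (Weighted allocation).** *If $(P,Q)$ dominates $M$ and entry $j$ is distinguished, then for all $\kappa\ge0$,*

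$$H_\kappa(U_x\|U_\bot)\le\mathbb E\,H_\kappa(P_{w^j}\|Q^n).$$

*The same holds with the arguments of both divergences exchanged.*

*Proof.* Condition on $A_{-j}$. This fixes the multiset $S_i$ of other non-null entries in each batch $i$. For each $i$ and $v$, take a randomized map that sends $P$ to $M(S_i+x,v)$ and $Q$ to $M(S_i,v)$. Given $(z_1,\dots,z_n)$, produce output $i$ by applying the map for the current view to $z_i$.

If all $z_i$ are independent draws from $Q$, this is a run in which $x$ appears in no batch. If one coordinate $z_i$ is drawn from $P$ instead, it is a run with $x$ in batch $i$. The procedure therefore sends $(P_{w^j},Q^n)$ to the two conditional output distributions. Post-processing and joint convexity finish the proof. ∎

The second step flattens the weights. It costs only their excess over $1/m$, with no factor $e^\varepsilon$.

**Lemma 3.3 (Flattening).** *Given a probability vector $w$, let $\beta=\sum_{i=1}^n[w_i-1/m]_+$. Then for all $\kappa\ge0$,*

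$$H_\kappa(P_w\|Q^n)\le\beta+(1-\beta)H_\kappa(\bar P_m\|Q^m).$$

*Proof.* Let $L_1,L_2,\dots$ be independent copies of $P(z)/Q(z)$ with $z\sim Q$, so $\mathbb EL_i\le1$. The function $F(u)=\mathbb E\min\{\sum_iu_iL_i,\kappa\}$ on $[0,\infty)^{n+m}$ is symmetric and concave. Let $u$ consist of the $n$ numbers $\min\{w_i,1/m\}$ followed by $m$ copies of $w_0/m$. Monotonicity and Jensen's inequality in the last $m$ variables give

$$1-H_\kappa(P_w\|Q^n)=\mathbb E\min\Big\{w_0+\sum_{i=1}^nw_iL_i,\ \kappa\Big\}\ge F(u).$$

The vector $mu$ lies in $\{z\in[0,1]^{n+m}:\sum_i z_i\le m\}$, whose vertices are indicator vectors. Hence $mu=\mathbb E\mathbf 1_T$ for a random set $T$ with $|T|\le m$ and $\mathbb E|T|=m(1-\beta)$.

Put $f(k)=\mathbb E\min\{(L_1+\dots+L_k)/m,\kappa\}$. Since $\min\{\cdot,\kappa\}$ is concave and the $L_i$ are nonnegative and i.i.d., the increments of $f$ are nonincreasing. As $f(0)=0$, we get $f(k)\ge(k/m)f(m)$ for $k\le m$. Therefore

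$$F(u)\ge\mathbb Ef(|T|)\ge(1-\beta)f(m)=(1-\beta)\big(1-H_\kappa(\bar P_m\|Q^m)\big).\qquad∎$$

*Proof of Theorem 3.1.* The two lemmas give $H_\kappa(U_x\|U_\bot)\le\beta_m+(1-\beta_m)H_\kappa(\bar P_m\|Q^m)$ for all $\kappa\ge0$. The right side is the divergence of the stated pair. This proves the first claim.

For the second, let $\mathcal X=[N]$. The algorithm $M$ reports, for each $l\in[N]$, whether $l$ is in the batch. Independently, it flips each $0$ with probability $\tau$ and each $1$ with probability $\sqrt\tau$. It is pure DP and is dominated by $P=\mathrm{Ber}(1-\sqrt\tau)$, $Q=\mathrm{Ber}(\tau)$. Set $e^\varepsilon=1/(m\tau)$ and let $\tau\to0$.

Each of the $m$ strings with a single $1$ has mass tending to $1/m$ under both $\bar P_m$ and $e^\varepsilon Q^m$. So the remove profile of $\mathcal A_m(P,Q)$ tends to $0$. Its add profile is eventually $0$, because $Q\le\tau^{-1/2}P\le e^\varepsilon P$.

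Now take the dataset $(1,\dots,N)$, and distinguish an entry $j$ attaining $\beta_m$. Let $I(A_{-j})=\{i\in[n]:w^j_i>1/m\}$. Consider the event $\mathcal E$ that the reports on the other entries encode some $\hat A$ in the support of $A_{-j}$, and that $j$ is reported in a batch of $I(\hat A)$.

The probability of any flip tends to $0$, so $U_x(\mathcal E)\to\mathbb E\sum_{i\in I}w^j_i$. Under $U_\bot$ the reports on $j$ are i.i.d. $\mathrm{Ber}(\tau)$ and independent of the rest, so $U_\bot(\mathcal E)/\tau\to\mathbb E|I|$. Hence

$$U_x(\mathcal E)-e^\varepsilon U_\bot(\mathcal E)\to\mathbb E\sum_{i\in I}(w^j_i-1/m)=\beta_m.\qquad∎$$

**Multiple passes.** The pair in Theorem 3.1 composes across independently sampled passes [ZDW22]. If the same assignment is instead reused for $E$ passes, the upper bounds of this section and the next hold with $(P^E,Q^E)$ in place of $(P,Q)$. To see this, give each $z_i$ in Lemma 3.2 one coordinate per pass.

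## 4 Shuffling with empty slots

We now determine how much slack makes $\beta_m$ small.

### 4.1 The samplers and their guarantees

Let $\pi_\lambda$ be the Poisson distribution with parameter $\lambda$, conditioned on $\{0,\dots,B\}$. Its mean $\mu_B(\lambda)$ increases continuously and strictly from $0$ to $B$. For $c\in(0,B)$, let $\lambda_c$ solve $\mu_B(\lambda_c)=B-c$, and define

$$p_B(c)=1-\pi_{\lambda_c}(B).$$

The quantity $\pi_\lambda(B)$ is Erlang's loss formula. The relation $k\pi_\lambda(k)=\lambda\pi_\lambda(k-1)$ gives

$$\mu_B(\lambda)=\lambda\big(1-\pi_\lambda(B)\big),\qquad\text{and so}\qquad\lambda_c=\frac{B-c}{p_B(c)}.\tag{2}$$

**Definition 4.1.** *Masked shuffling* shuffles $N=nB$ entries into $n$ full batches and keeps the first $b_i$ entries of batch $i$. The $b_i$ are independent draws from $\pi_{\lambda_c}$.

Let $\rho$ be a positive distribution on $\{0,\dots,B\}$ with mean $B-c$, and let $N=n(B-c)$ be an integer. *$\rho$-cut shuffling* draws $b_1,\dots,b_n$ from $\rho^n$ conditioned on $\sum_i b_i=N$. It then cuts a uniformly shuffled list into pieces of these lengths. *Capped shuffling* is the case $\rho=\pi_{\lambda_c}$.

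All these samplers have capacity $B$ and slack $c$, and $\rho$-cut shuffling is complete.

**Theorem 4.2 (Count mixture without clones).** *Let $\mathcal S$ be masked shuffling, let $p=p_B(c)$, and let $K\sim1+\mathrm{Bin}(n-1,p)$. Then $p\ge c/(c+1)$. If $(P,Q)$ dominates $M$, then $\mathcal S(M)$ is dominated by the mixture of the pairs $(\bar P_K,Q^K)$ with $K$ revealed. Moreover, for all $\varepsilon\ge0$ and in each direction,*

$$\delta_{\mathcal S(M)}(\varepsilon)\le\Big(1-\frac cB\Big)\,\mathbb E_K\big[\delta_{\mathcal A_K(P,Q)}(\varepsilon)\big].$$

This mixture is the pair that the accountant of [FS26a] evaluates when $\delta_0=0$, so that accountant applies unchanged.

**Theorem 4.3 (Exact threshold).** *Let $c\in(0,B)$, let $N=n(B-c)$ be an integer, and let $p=p_B(c)$.*

1. *Capped shuffling has $\beta_m\le e(cn+1)\,\mathbb P(\mathrm{Bin}(n,p)<m)$ for every $m\ge1$.*
2. *For every $m\ge2$, every complete sampler with capacity $B$ has*
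$$\beta_m\ge\frac12\Big(1-\frac{\mu_B(N/(m-1))}{B-c}\Big).$$
*The right side is positive exactly when $m>pn+1$.*

*Consequently, fix $B$ and $c$, and let $n\to\infty$ with $m/n\to p'$. The least possible $\beta_m$ is $e^{-\Omega(n)}$ if $p'<p$, and it is bounded away from zero if $p'>p$.*

### 4.2 Proofs

We need two facts about the truncated Poisson distribution.

**Lemma 4.4.** *Let $c\in(0,B)$.*

1. *We have $p_B(c)\ge c/(c+1)$, and $p_B(c)\to c/(c+1)$ as $B\to\infty$.*
2. *If $cn$ is an integer and $b_1,\dots,b_n\sim\pi_{\lambda_c}$ are independent, then $\mathbb P\big(\sum_ib_i=n(B-c)\big)\ge1/(e(cn+1))$.*

*Proof.* Write $p=p_B(c)$. The number of empty slots $d=B-b_1$ has mean $c$. By (2), its distribution $\nu$ satisfies

$$\nu(0)=1-p,\qquad \frac{\nu(l+1)}{\nu(l)}=p\,\frac{B-l}{B-c}.$$

These ratios decrease, so $\nu(l+k)/\nu(l)\le\nu(k)/\nu(0)$. Summing over $k$ gives $\nu(l)\ge(1-p)\mathbb P(d\ge l)$. Hence $\mathbb P(d\ge l)\le p^l$ and $c\le p/(1-p)$, which is the stated inequality.

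Suppose $p\to p_\infty$ along a sequence $B\to\infty$. Then $\nu(l)\to(1-p_\infty)p_\infty^l$. The distributions $\nu$ have mean $c$ and are therefore tight, so $p_\infty<1$. Fatou's lemma gives $p_\infty/(1-p_\infty)\le c$, which proves the limit.

For the second claim, $T=\sum_i(B-b_i)$ has mean $D=cn$. Its mass function is log-concave, since convolution preserves log-concavity [Hog74]. Jensen's inequality for the linear interpolation of the log-mass function gives $\ln\mathbb P(T=D)\ge-\mathrm{Ent}(T)$. On the nonnegative integers, the geometric distribution maximizes entropy for a given mean. Thus

$$\mathrm{Ent}(T)\le\ln(D+1)+D\ln(1+1/D)\le\ln(D+1)+1.\qquad∎$$

*Proof of Theorem 4.2.* An assignment with sizes $b_i\le B$ has probability

$$\frac{(N-\sum_ib_i)!}{N!}\prod_i\pi_{\lambda_c}(b_i)\,b_i!\,,$$

which depends only on $\sum_ib_i$. So given $A_{-j}$ and $A_j\ne0$, the batch $A_j$ is uniform among the $K'$ batches with $k^j_i<B$. Lemma 3.2 and convexity give

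$$H_\kappa(U_x\|U_\bot)\le\mathbb P(A_j=0)\,[1-\kappa]_++\mathbb P(A_j\ne0)\;\mathbb E\big[H_\kappa(\bar P_{K'}\|Q^{K'})\ \big|\ A_j\ne0\big],$$

and likewise in the add direction. Here $\mathbb P(A_j\ne0)=1-c/B$.

Given $A_j=i\neq0$, batch $i$ is counted in $K'$, and the other sizes are still independent draws from $\pi_{\lambda_c}$. So $K'$ is conditionally distributed as $K$. The profile bound follows by taking $\kappa\ge1$. Domination follows because every pair has divergence at least $[1-\kappa]_+$. The bound on $p$ is Lemma 4.4. ∎

*Proof of Theorem 4.3.* Under $\rho$-cut shuffling, an assignment has probability proportional to $\prod_i\rho(b_i)\,b_i!$. Hence

$$w^j_i=\frac{r(k^j_i)}{\sum_lr(k^j_l)},\qquad r(k)=\frac{(k+1)\rho(k+1)}{\rho(k)}\ \ (k<B),\qquad r(B)=0.\tag{3}$$

For capped shuffling, $r(k)=\lambda_c$ for all $k<B$. The weights are then uniform on a set that contains every batch with $b_i<B$. So $\beta_m$ is at most the probability that there are fewer than $m$ such batches. Before conditioning on $\sum_i b_i=N$, their number is $\mathrm{Bin}(n,p)$. By Lemma 4.4, the conditioning costs a factor of at most $e(cn+1)$. This proves the first claim.

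For the second, take any complete sampler and let $\rho(k)=\frac1n\sum_i\mathbb P(b_i=k)$, which has mean $B-c$. Define

$$\xi_k=\frac1n\sum_{j,i}\mathbb E\big[[w^j_i-1/m]_+\,\mathbf 1\{k^j_i=k\}\big],\qquad\text{so that}\qquad\sum_k\xi_k\le(B-c)\beta_m .$$

Counting the entries that lie in batches of size $k+1$ gives

$$(k+1)\rho(k+1)=\frac1n\sum_{j,i}\mathbb E\big[w^j_i\,\mathbf 1\{k^j_i=k\}\big]\le\frac{(N-k)\rho(k)+(k+1)\rho(k+1)}{m}+\xi_k .$$

With $\lambda=N/(m-1)$, this implies

$$(k+1)\rho(k+1)-\lambda\rho(k)\le2\xi_k\qquad(0\le k<B).\tag{4}$$

Let $\mu=\mu_B(\lambda)$, and define

$$G(k)=\frac{1}{\lambda\pi_\lambda(k)}\sum_{l\le k}(\mu-l)\pi_\lambda(l).$$

Then $G(B)=0$ and $kG(k-1)-\lambda G(k)=k-\mu$ for $0\le k\le B$. The partial sums first increase and then decrease to zero, so $G\ge0$. Also $G\le1$, because $\mu\le\lambda$ and $\sum_{l\le k}(\lambda-l)\pi_\lambda(l)=\lambda\pi_\lambda(k)$. By (4),

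$$B-c-\mu=\sum_{k\le B}\rho(k)(k-\mu)=\sum_{k<B}G(k)\big[(k+1)\rho(k+1)-\lambda\rho(k)\big]\le2(B-c)\beta_m .$$

This is the stated bound. By (2), it is positive exactly when $N/(m-1)<(B-c)/p$, that is, when $m>pn+1$. The last assertion follows from the Chernoff bound and the continuity and strict monotonicity of $\mu_B$. ∎

## 5 Tight bounds for the Gaussian mechanism

The algorithms that make Theorem 3.1 tight add very little noise. In this section we fix the Gaussian mechanism and optimize over all complete samplers. Full proofs are in Appendices A and B.

Random allocation starts to amplify privacy at $\sigma=1/\sqrt{2\ln n}$. This is the classical threshold for detecting one shifted Gaussian coordinate; see [EvD26] for its role in DP-SGD. The first theorem shows how the threshold moves with the total number of empty slots.

**Theorem 5.1 (Low noise).** *Fix $\gamma\in[0,1]$ and $s>0$. Let $n\to\infty$ with $\sigma=s/\sqrt{2\ln n}$, any $B=B(n)$, and $N=nB-D\ge1$, where $D\ge 0$ and $D+1=n^{\gamma+o(1)}$.*

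1. *If $\gamma s^2>1$, then capped shuffling has $\delta_{\mathcal S,\sigma}(0)\to0$.*
2. *If $\gamma s^2<1$ and $(1+\gamma)s^2<4$, then every sequence of complete samplers with capacity $B$ has $\delta_{\mathcal S,\sigma}(\varepsilon)\to1$ for every fixed $\varepsilon$.*

For $\gamma\ge1/3$, the condition $\gamma s^2<1$ implies $(1+\gamma)s^2<4$, so the threshold is exactly $s=1/\sqrt\gamma$. At $\gamma=0$, the second claim gives the factor of two associated with the instance of [CGK+24a]. For $\gamma<1/3$ our two bounds do not meet.

We next fix $\sigma>0$, $\theta>1/2$ and integers $1\le c<B$. Set $N=n(B-c)$ and $\delta=n^{-\theta}$. Let $\varepsilon^*_n$ be the infimum of the $\varepsilon$ for which some complete sampler with capacity $B$ has $\delta_{\mathcal S,\sigma}(\varepsilon)\le\delta$. Let $\varepsilon^{\mathrm{alloc}}_n$ be the least $\varepsilon$ for which $\mathcal A_n$ of the Gaussian pair has profile at most $\delta$. Write $\underline R$ and $\overline R$ for the lower and upper limits of $\varepsilon^*_n/\varepsilon^{\mathrm{alloc}}_n$ as $n\to\infty$.

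**Theorem 5.2 (Fixed noise).**

1. *There is a universal constant $C$ such that*
$$1+\frac1{C(1+\sigma+c)^2}-\frac1{B-c}\ \le\ \underline R^2\ \le\ \overline R^2\ \le\ 1+\frac1c .$$
2. *Along any sequence of parameters with $c/(1+\sigma)\to\infty$ and $c^2/B\to0$, both $\underline R$ and $\overline R$ equal*
$$1+\Big(\frac{8a^3}{27}+o(1)\Big)\frac1{c^2},$$
*where $-a$ is the largest zero of $\mathrm{Ai}$. The upper bound needs only $c\to\infty$ and $c^2/B\to0$, and its sampler does not depend on $\sigma$.*

Thus, for fixed noise and large batches, matching random allocation up to a factor $1+o(1)$ is possible if and only if $c\to\infty$. This condition takes the place of $\sigma=\omega(\sqrt{\ln(1/\delta)})$ in [FS26a, Theorem 4.1].

*Proof outline.* Bounded weights $w$ multiply $\varepsilon^2$ by $n\|w\|_2^2$. For $\rho$-cut shuffling, this factor is one plus a discrete Fisher information of the number of empty slots. A squared Airy function makes it asymptotically minimal.

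For the lower bound, all other elements contribute one unit vector orthogonal to the distinguished one. The output then shows each batch size up to noise $\sigma$. A score function that solves a Riccati equation proves that the posterior weights of the distinguished element cannot be more uniform than in our construction.

## Appendix A. Proof of Theorem 5.1

**First claim.** Lemma 4.4 gives $pn\ge nD/(n+D)=n^{\gamma+o(1)}$. Take $m=\lfloor pn/2\rfloor$. By Theorem 4.3 and the Chernoff bound, $\beta_m\le e(D+1)e^{-pn/8}\to0$.

By Theorem 3.1, it remains to show that $\mathbb E|\bar L-1|\to0$, where $\bar L$ is the average of $m$ independent copies of $L$. For $q\in(1,2]$ and independent centered $X_i$, the von Bahr–Esseen inequality [BE65] states that $\mathbb E|\sum_i X_i|^q\le2\sum_i\mathbb E|X_i|^q$. Hence

$$\mathbb E|\bar L-1|^q\le2m^{1-q}(1+\mathbb EL^q)\le4m^{1-q}\,n^{q(q-1)/s^2}.$$

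This tends to $0$ when $q<\gamma s^2$.

**Second claim.** It suffices to find an event whose probability tends to $1$ under $U_x$ and to $0$ under $U_\bot$. Below, $\eta>0$ is a sufficiently small constant.

If $\gamma=1$, then $s<1$. Let the distinguished element contribute $1$ and all others $0$. The event that some output exceeds $1-\eta$ has probability tending to $1$ under $U_x$. Under $U_\bot$ its probability is at most $n^{1-(1-\eta)^2/s^2}\to0$.

Now let $\gamma<1$. The hypotheses allow us to choose $\vartheta\in(0,1)$ with $2+2\vartheta>s^2$ and $2-2\vartheta>\gamma s^2$. Take unit vectors $\mathbf e,\mathbf g\in\mathbb R^2$ with inner product $-\vartheta$.

At least $n-D$ batches are full, so some entry $j$ lies in a full batch with probability at least $1-D/n\to1$. Let it contribute $\mathbf e$, and let all other entries contribute $\mathbf g$. Consider the event that some output is within distance $\eta$ of $\mathbf e+(B-1)\mathbf g$. Since $\sigma\to0$, its probability under $U_x$ tends to $1$.

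Under $U_\bot$, output $i$ has mean $k^j_i\,\mathbf g$. If $k^j_i=B$, the squared distance from this mean to the target is $2+2\vartheta>s^2$. There are at most $D+1$ other batches. For each of them, with $l=B-1-k^j_i\ge0$, the squared distance is

$$1-2\vartheta l+l^2\ge\min\{1,\,2-2\vartheta\}>\gamma s^2 .$$

The noise has norm at least $t$ with probability $n^{-t^2/s^2}$. A union bound over the two kinds of batches shows that the event has probability $o(1)$. ∎

## Appendix B. Proof of Theorem 5.2

In this appendix $(P,Q)$ is the Gaussian pair, and all weight vectors have $w_0=0$.

**Lemma B.1 (Moderate deviations).** *Suppose that $n\max_iw_i=O(1)$ and $n\|w\|_2^2\to\Gamma$. Let $\varepsilon=s\sqrt{\ln n/n}$ with $s>0$ fixed. Then both $H_{e^\varepsilon}(P_w\|Q^n)$ and $H_{e^\varepsilon}(Q^n\|P_w)$ equal*

$$n^{-1/2-s^2/(2\chi^2\Gamma)+o(1)}.$$

*Proof.* Let $S=\sum_iw_i(L_i-1)$. The two divergences are $\mathbb E[S-(e^\varepsilon-1)]_+$ and $e^\varepsilon\,\mathbb E[-S-(1-e^{-\varepsilon})]_+$.

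Put $\tilde L_i=\min\{L_i,n^{1/4}\}$ and $\tilde S=\sum_iw_i(\tilde L_i-\mathbb E\tilde L_i)$. All moments of $L$ are finite, so $\mathbb E|S-\tilde S|=n^{-\omega(1)}$. With $X=\tilde S\sqrt{n/\ln n}$, it therefore suffices to show that $\mathbb E[\pm X-s_n]_+=n^{-s^2/(2\chi^2\Gamma)+o(1)}$ whenever $s_n\to s$.

For fixed real $t$, the independent centered summands of $tX\ln n$ are uniformly $o(1)$. Hence

$$\ln\mathbb E\,e^{tX\ln n}=\big(t^2\chi^2\Gamma/2+o(1)\big)\ln n .$$

The upper bound follows from $[y]_+\le e^{ty\ln n}$ with $t=s/(\chi^2\Gamma)$, valid for large $n$. The Gärtner–Ellis theorem [DZ98, Theorem 2.3.6], at speed $\ln n$, gives $\mathbb P(\pm X>s')=n^{-s'^2/(2\chi^2\Gamma)+o(1)}$ for each $s'>s$. Letting $s'\downarrow s$ gives the lower bound. ∎

Fix a bound on $n\max_i w_i$. By passing to subsequences, the upper estimate holds uniformly over $n\|w\|_2^2\le\Gamma$, and the lower estimate holds uniformly over $n\|w\|_2^2\ge\Gamma$. The exponent equals $-\theta$ at $s^2=(2\theta-1)\chi^2\Gamma$. In particular,

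$$\varepsilon^{\mathrm{alloc}}_n=(1+o(1))\sqrt{(2\theta-1)\chi^2\ln n/n}.$$

**Lemma B.2 (Cut shuffling).** *If $\rho$ is a positive distribution on $\{0,\dots,B\}$ with mean $B-c$, and $r$ is as in (3), then*

$$\overline R^2\le\Gamma(\rho):=\mathbb E_\rho\,r^2/(B-c)^2 .$$

*Proof.* By the local limit theorem, the event $\sum_ib_i=N$ has probability $\Omega(n^{-1/2})$ under $\rho^n$. By Hoeffding's inequality, the empirical distribution of the $k^j_i$ is then within any fixed distance of $\rho$, except with probability $e^{-\Omega(n)}$.

Note that $\mathbb E_\rho r=B-c$. So for any fixed $\zeta>0$, outside such an event the weights (3) satisfy $n\max_iw^j_i=O(1)$ and $n\|w^j\|_2^2\le\Gamma(\rho)+\zeta$. Apply Lemmas 3.2 and B.1, and let $\zeta\to0$. ∎

**Lemma B.3 (Airy batch sizes).** *If $c\to\infty$ and $c^2/B\to0$, then $\rho$ can be chosen so that $\Gamma(\rho)\le1+(16a^3/27+o(1))/c^2$.*

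*Proof.* Let $\psi_*(u)=\mathrm{Ai}(u-a)$ for $u\ge0$, scaled so that $\int\psi_*^2=1$. It vanishes at $0$, is positive afterwards, and solves $\psi_*''=(u-a)\psi_*$. Multiplying this equation by $\psi_*$ and by $u\psi_*'$, and integrating by parts, gives

$$\int\psi_*'^2=a-\int u\psi_*^2\qquad\text{and}\qquad\int\psi_*'^2=2\int u\psi_*^2-a .$$

Hence $\int u\psi_*^2=2a/3$ and $\int\psi_*'^2=a/3$.

Fix $U>0$. Let $\psi=\psi_*$ on $[0,U]$, and let $\psi(u)=\psi_*(U)e^{U-u}$ for $u>U$. Then $\psi'/\psi$ is bounded below. Put $m_1=\int u\psi^2/\int\psi^2$ and $T=\int\psi'^2/\int\psi^2$. As $U\to\infty$, we have $4Tm_1^2\to16a^3/27$.

Let the number of empty slots have distribution $\nu(d)=\rho(B-d)\propto\psi((d+1)/\ell)^2$ on $\{0,\dots,B\}$. For $\ell=\Theta(c)$, Riemann sums show that $\nu$ has mean $(1+o(1))m_1\ell$ and second moment $O(c^2)$. By continuity, some $\ell=(1+o(1))c/m_1$ gives mean exactly $c$.

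Let $q(d)=\psi(d/\ell)^2/\psi((d+1)/\ell)^2$. The lower bound on $\psi'/\psi$ gives $\max q\le1+o(1)$. Since $r(B-d)=(B-d+1)q(d)$, we have, with norms in $L^2(\nu)$,

$$\sqrt{\Gamma(\rho)-1}=\Big\|\frac{B-d+1}{B-c}\,q(d)-1\Big\|\le\|q-1\|+O(c/B).$$

The last term is $o(1/c)$. Write $q-1=(\sqrt q-1)(\sqrt q+1)$ and apply Cauchy–Schwarz to each increment of $\psi$. This gives

$$\|q-1\|^2\le(4+o(1))\,\frac{\sum_d\big(\psi(\frac{d+1}\ell)-\psi(\frac d\ell)\big)^2}{\sum_d\psi(\frac{d+1}\ell)^2}\le(4+o(1))\frac T{\ell^2}=\frac{4Tm_1^2+o(1)}{c^2}.$$

Letting $U\to\infty$ slowly proves the lemma. ∎

**Lemma B.4 (All samplers).** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ such that, for all $\ell\ge C_\eta$,*

$$\underline R^2\ge\Gamma_0:=1+\frac{4(a-\eta-c/\ell)}{\ell^2}-\frac{C_\eta(1+\sigma)}{\ell^3}-\frac{C_\eta\,c}{\ell(B-c)} .$$

*Proof.* We may assume that $\Gamma_0>0$.

**The instance.** Let the distinguished entry contribute $(1,0)$ and all others $(0,1)$. Choose its index $j$ uniformly at random. By joint convexity, the divergence of the averaged output distributions is a lower bound on $\delta_{\mathcal S,\sigma}$.

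Put $J=A_j$ and $d_i=B-b_i$. Then $\mathbb P(J=i\mid b)=b_i/N$, $d_i\ge0$, and $\sum_id_i=cn$. The second coordinates of the outputs are equivalent to

$$y_i=d_i+\mathbf 1\{J=i\}+\sigma Z_i,$$

with independent standard normal $Z_i$. The vector $y$ has the same distribution on both datasets. Given $y$, the first coordinates have distributions $P_w$ and $Q^n$, where $w_i=\mathbb P(J=i\mid y)$. Therefore

$$\delta_{\mathcal S,\sigma}(\varepsilon)\ge\mathbb E_y\,H_{e^\varepsilon}(P_w\|Q^n).\tag{5}$$

**The score function.** Let $\phi(u)=\mathrm{Ai}(u+\eta-a)+\tau\,\mathrm{Bi}(u+\eta-a)$, where $\mathrm{Bi}$ is the second Airy function. We have $\mathrm{Ai}>0$ on $(-a,\infty)$ and $\mathrm{Bi}>0$ on $[0,\infty)$. So a small enough $\tau>0$ makes $\phi$ positive on $[0,\infty)$. The function $g=-2\phi'/\phi$ solves

$$2g'-g^2=4(a-\eta-u).$$

In particular $g'(0)>0$. Since $\mathrm{Bi}$ grows faster than every exponential, $g$ is not bounded below. Thus $g'(U)=0$ for some $U>0$.

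Redefine $g$ to be constant on $[U,\infty)$. Extend it to $\mathbb R$ so that $g$ and $g'$ are bounded and Lipschitz. Then

$$2g'(u)-g(u)^2\ge4(a-\eta-u)\qquad\text{for all }u\ge0 .$$

Let $h(y)=1+g(y/\ell)/\ell$, which lies in $[0,2]$ for $\ell\ge\|g\|_\infty$. For $d\ge0$ and $z\in\mathbb R$, the Lipschitz bounds give

$$\begin{aligned}2h(d+1+\sigma z)-h(d+\sigma z)^2&=1+\frac2\ell\Big[g\Big(\frac{d+1+\sigma z}\ell\Big)-g\Big(\frac{d+\sigma z}\ell\Big)\Big]-\frac1{\ell^2}\,g\Big(\frac{d+\sigma z}\ell\Big)^2\\&\ge1+\frac{4(a-\eta-d/\ell)}{\ell^2}-O_\eta\Big(\frac{1+\sigma|z|}{\ell^3}\Big).\end{aligned}\tag{6}$$

**The posterior is not uniform.** Define

$$V(w)=2\sum_iw_ih(y_i)-\frac1n\sum_ih(y_i)^2 .$$

Every probability vector $w'$ satisfies $V(w')\le4$. Expanding $\sum_i(nw_i'-h(y_i))^2\ge0$ also gives $V(w')\le n\|w'\|_2^2$.

For the posterior weights,

$$\mathbb E\sum_iw_ih(y_i)=\mathbb E\,h(y_J)=\mathbb E\sum_i\frac{b_i}N\,h(d_i+1+\sigma Z_i).$$

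We have $\sum_i|b_i/N-1/n|=\sum_i|d_i-c|/N\le2c/(B-c)$ and $|h-1|=O_\eta(1/\ell)$. Since both sets of weights sum to one, replacing $b_i/N$ by $1/n$ changes the expression by $O_\eta(c/(\ell(B-c)))$. Also,

$$\sum_ih(y_i)^2\le4+\sum_ih(d_i+\sigma Z_i)^2 .$$

The bound (6) is affine in $d$, and the $d_i$ average to $c$. Hence $\mathbb EV(w)\ge\Gamma_0-4/n$ for a suitable $C_\eta$, whatever the joint distribution of the batch sizes. Fix a small $\zeta>0$. As $V\le4$, for large $n$ we get

$$\mathbb P\big(V(w)\ge\Gamma_0-\zeta\big)\ge\zeta/8.\tag{7}$$

**Bounding the weights.** Let $k=\lceil\zeta n\rceil$, and let $W$ be the sum of the $k$ largest weights. Form $w'$ by replacing each of them with $W/k$, so that $n\max_iw'_i\le1/\zeta$. Randomly permuting these $k$ coordinates sends $(P_w,Q^n)$ to $(P_{w'},Q^n)$. So the divergence does not increase.

If $nW^2/k\ge4$, then $n\|w'\|_2^2\ge4\ge V(w)$. Otherwise $W<2\sqrt{k/n}$, and for large $n$,

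$$n\|w'\|_2^2\ge V(w')\ge V(w)-4W\ge V(w)-9\sqrt\zeta .$$

Combine (5), (7) and Lemma B.1. With $\Gamma=\Gamma_0-\zeta-9\sqrt\zeta$, we obtain

$$\delta_{\mathcal S,\sigma}\big(s\sqrt{\ln n/n}\big)\ge n^{-1/2-s^2/(2\chi^2\Gamma)+o(1)}$$

uniformly over samplers. Thus $\underline R^2\ge\Gamma$, and we let $\zeta\to0$. ∎

*Proof of Theorem 5.2.* By (2), $\Gamma(\pi_{\lambda_c})=1/p_B(c)$. This is at most $1+1/c$ by Lemma 4.4, so Lemma B.2 gives the upper bound in the first claim. The lower bound is Lemma B.4 with $\eta=1$ and with $\ell$ a large constant multiple of $1+\sigma+c$.

For the second claim, Lemmas B.2 and B.3 give $\overline R^2\le1+(16a^3/27+o(1))/c^2$. Lemma B.4 with fixed $\eta$ and $\ell=3c/(2a)$ gives

$$\underline R^2\ge1+\frac{16a^2(a/3-\eta)}{9c^2}-o\Big(\frac1{c^2}\Big).$$

Let $\eta\to0$ and take square roots. ∎
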